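# Parallel Feature Selection with Redundant Features: The Trade-off between Rounds and Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

When features are redundant, many different minimal subsets of them may reach a target score. This paper studies the cost of finding one such subset by parallel tests. We assume that tests return exact scores, and that adding features never takes a set below the target. Suppose there are $N$ features and at most $m$ minimal subsets, each of size at most $d$.

For every fixed $d$, every $m$ and every number of rounds, we determine the optimal number of tests up to factors polylogarithmic in $N$. One round takes $\tilde\Theta(\min\{N,m\}^{d-1})$ tests, while $d$ rounds take $O(\log^2N)$. For growing $d\le N^{1-\epsilon}$, we determine the optimal number of rounds up to a constant factor, whenever the number $t$ of tests per round satisfies $(d\ln N)^6\le t\le m$. With no bound on $d$ and a sufficiently large polynomial number of tests, the answer is $\Theta(\sqrt{\log m})$ rounds for $\ln^2N\le\ln m\le N^{1-\epsilon}$. One scheme attains all the upper bounds. The lower bounds hold even for mutual information scores, over large feature alphabets.

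## 1 Introduction

*Feature selection* (FS) asks for a small set of input variables that predicts a label well. Most FS methods add or remove one feature at a time, so each evaluation of the score must wait for earlier ones. Zhou et al. [9] proposed to remove this dependence by means of non-adaptive *group testing* [3]. Their *parallel feature selection* (PFS) scheme scores random subsets of the $N$ features simultaneously. It recovers a hidden set $F$ from $O(C^{-2}\log N)$ tests if the score is *$C$-separable*, meaning that exchanging a feature outside $F$ for one inside always gains at least $C>0$.

The main experiment in [9] involves millions of *redundant* features, but the theory does not cover redundancy. A single copy of a relevant feature outside $F$ forces $C=0$. With redundancy there is no single hidden set. There is a family of minimal sufficient sets, such as the Markov boundaries of the label, and it can be exponentially large [7]. Any member of the family is a correct answer. We ask how much parallelism survives as the number $m$ of correct answers grows.

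Combinatorially, the task is to find one edge of a hidden hypergraph with $m$ edges of size at most $d$. Sequentially, $O(d\log N)$ tests suffice [1, 2]. Three results on the parallel problem are closest to ours.

- Angluin and Chen [1] find an edge in $O(d+\log m)$ rounds.
- Kupfer and Nisan [6] treat graphs, the case $d=2$. They prove that one round takes $\tilde\Theta(N)$ tests, and give an $r$-round algorithm with $\tilde O(rN^{1/r})$ tests.
- Karp, Upfal and Wigderson [5] treat unrestricted $d$ and $m$, in the language of independence systems. With polynomially many tests, they show that $O(\sqrt N)$ rounds suffice and $\Omega((N/\log N)^{1/3})$ are necessary.

**Our technical contributions**  We show that one optimization problem over integer sequences governs the trade-off among all these parameters. A PFS scheme succeeds when this problem is infeasible (Theorem 2.3). Every scheme fails when a slightly tighter version is feasible (Theorem 2.4). This has three consequences.

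1. For fixed $d$, we obtain the optimal number of tests for all $m$ and $r$, up to polylogarithmic factors (Theorem 3.1). Polylogarithmically many tests suffice exactly when $m$ is polylogarithmic or $r\ge d$. For graphs, two rounds need only $O(\log^2N)$ tests, compared with $\tilde O(\sqrt N)$ in [6].
2. For $d\le N^{1-\epsilon}$ and $(d\ln N)^6\le t\le m$, we obtain the optimal number of rounds with $t$ tests per round, up to a constant factor (Theorem 3.2).
3. For all $d$ and $m$, it suffices to use $O(\log(2d)+\sqrt{\log m})$ rounds of $\mathrm{poly}(d,\log N)$ tests. This improves both terms in the round bound of [1], at the price of more tests. In general the square root cannot be improved (Corollary 3.3).

Deleting features in random order, and hiding an instance layer by layer, are both ideas from [5]. Our scheme adds a rule for choosing among many deletion orders. The main step of the analysis is a likelihood-ratio argument which shows that a long run is likely only if there are many minimal sets.

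## 2 Parallel Feature Selection with Redundancy

**The general setting**  Let $N\ge3$ and $1\le d\le N$. There is a score $s:2^{[N]}\to[0,1]$ and a known target $\theta$. A set $T$ is *sufficient* if $s(T)\ge\theta$. We assume throughout that $[N]$ is sufficient and that supersets of sufficient sets are sufficient. A minimal sufficient set is a *boundary*. For example, if $s(T)=I(\mathbf X_T;Y)$ and $\theta=I(\mathbf X;Y)$, the boundaries are the Markov boundaries of $Y$.

**Definition 2.1** (Redundant scoring function)**.** The score is *$(d,m)$-redundant* if it has at most $m$ boundaries, each of size at most $d$.

An *$r$-round scheme with $t$ tests* is a randomized algorithm that, in each of $r$ rounds, names at most $t$ sets and receives their exact scores. It *succeeds* if, for every $(d,m)$-redundant score, it outputs a boundary with probability at least $2/3$. Given $N,d,m$, let $t^*(r)$ be the least $t$ for which a successful scheme exists, and let $r^*(t)$ be the least such $r$.

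All our bounds are expressed through the following sequences.

**Definition 2.2** (Profile)**.** For $r\ge0$, an *$r$-profile* is a sequence $x=(x_1,\dots,x_{r+1})$ of positive integers. We write
$$|x|=\sum_{i=1}^{r+1}x_i,\qquad P(x)=\sum_{i=1}^{r}\frac1{x_i},\qquad Q(x)=\sum_{1\le i<j\le r+1}\frac{x_j}{x_i}.$$

Informally, round $i$ identifies $x_i$ features and retains about a fraction $t^{-1/x_i}$ of the others. The pool of candidates shrinks by $t^{P(x)}$ overall, which cannot exceed $N$. The features identified in round $j$ must have survived all earlier rounds by chance. For a given boundary, this has probability about $t^{-Q(x)}$, so $t^{Q(x)}$ should not exceed $m$.

**Test design and feature identification**  A feature $j$ of a sufficient set $S$ is *essential in $S$* if $S\setminus\{j\}$ is not sufficient. Such a feature belongs to, and is essential in, every sufficient subset of $S$.

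Essential features can be found by ordinary group testing. Fix a family $\mathcal A$ of $O(d^2\ln N)$ sets such that, whenever $|F|\le d$ and $j\notin F$, some $A\in\mathcal A$ contains $F$ and omits $j$. This is the complement of a $d$-disjunct design [3]. A feature $j$ of a sufficient set $S$ is inessential exactly when some boundary inside $S$ omits $j$. This happens exactly when $S\cap A$ is sufficient for some $A\in\mathcal A$ that omits $j$.

The scheme has a parameter $L>0$. It maintains a set $K$ of kept features and a set $U$ of undecided ones, starting from $K=\emptyset$ and $U=[N]$. Let $n=|U|$. A *chain* is a uniformly random ordering of $U$. Let $V_k$ consist of its first $k$ features, and put $S_k=K\cup V_k$. If $S_k$ is sufficient, let $\nu_k$ be the number of features of $V_k$ that are essential in $S_k$. We call $S_k$ *good* if it is sufficient and
$$\nu_k=k\qquad\text{or}\qquad \binom n{\nu_k}\Big/\binom{k-1}{\nu_k}\ \ge\ e^L. \tag{1}$$
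The *grid* consists of the sizes $\gamma_0=0$ and $\gamma_{l+1}=\gamma_l+1+\lfloor\gamma_l/(2d)\rfloor$. One round proceeds as follows.

1. Draw $\lceil2e^L\ln(6d)\rceil$ independent chains. For every chain and every grid size $k\le n$, test $S_k$ and all the sets $S_k\cap A$ with $A\in\mathcal A$.
2. Take the first chain that has a good set of grid size, and select the largest such set $S_k$. If no chain has one, abort.
3. Add the essential features of $V_k$ to $K$. Let $U$ be the rest of $V_k$.

The output is the final $K$. At all times $K\cup U$ is sufficient, and every member of $K$ is essential in it. Hence $K$ is a boundary as soon as it is sufficient. Given $L$, the scheme does not need to know $m$.

**Theorem 2.3.** *The scheme makes at most $C_0e^Ld^4\ln^2N$ tests per round, where $C_0$ is an absolute constant. Let $1\le r\le d$. The scheme succeeds in $r$ rounds if no $r$-profile satisfies*
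$$|x|\le d,\qquad L\,P(x)\le\ln N,\qquad \big(L-\ln(2d)\big)\,Q(x)\le\ln(6d^2m). \tag{2}$$

**Hard scoring functions**  The same three constraints, with slightly different constants and lower-order terms, limit every scheme.

**Theorem 2.4.** *Let $t\ge1$, $\Lambda=\ln(10d^2t)$ and $\lambda=\ln(20dt\Lambda)$. Suppose that some $r$-profile satisfies*
$$|x|\le d,\qquad \lambda P(x)+\frac{\ln(4\Lambda)}{x_{r+1}}\le\ln\frac Nd,\qquad \lambda Q(x)+(r+1)\ln(2\Lambda)\le\ln m. \tag{3}$$
*Then no $r$-round scheme with $t$ tests succeeds.*

**Hard scoring functions for filters and wrappers**  The hard instances are realized by classification problems.

**Proposition 2.5.** *Theorem 2.4 remains true if the score is promised to be $I(\mathbf X_T;Y)$, with target $I(\mathbf X;Y)$, for a binary label and features of at most $m$ bits each. It also remains true for the score given by the Bayes accuracy of $\mathbf X_T$, with target the Bayes accuracy of $\mathbf X$.*

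All proofs are in the supplementary material.

## 3 The resulting trade-offs

### 3.1 Small boundaries

For fixed $d$, Theorems 2.3 and 2.4 agree up to polylogarithmic factors.

**Theorem 3.1.** *For each $d$ there is a constant $c_d$ such that the following holds for all $N$ and $m$. If $r\ge d$, then $t^*(r)\le c_d\ln^2N$. If $1\le r<d$, let*
$$\tau=\max_x\ \min\big\{N^{1/P(x)},\ m^{1/Q(x)}\big\},$$
*where $x$ ranges over the $r$-profiles with $|x|\le d$. Then*
$$\tau\,(\ln N)^{-c_d}\ \le\ t^*(r)\ \le\ c_d\,\tau\ln^2N .$$

The maximum is always attained with $x_{r+1}=1$. Table 1 lists the first cases.

Table 1: The optimal number of tests, up to factors polylogarithmic in $N$.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| $d=2$ | $\min\{N,m\}$ | $1$ | $1$ | $1$ |
| $d=3$ | $\min\{N,m\}^2$ | $\min\{N^{1/2},m^{1/3}\}$ | $1$ | $1$ |
| $d=4$ | $\min\{N,m\}^3$ | $\min\{N^{2/3},m^{1/2}\}$ | $\min\{N^{1/3},m^{1/6}\}$ | $1$ |

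**One round**  The profile $(d-1,1)$ gives $\tau=\min\{N,m\}^{d-1}$. Once $m\ge N$, a fully non-adaptive scheme saves only a factor $\tilde O(N)$ over testing all sets of size at most $d$.

**Unlimited redundancy**  If $m\ge N^d$, the first term of the minimum is the smaller one, because $Q\le dP$. The best profile then splits $d-1$ as evenly as possible among $x_1,\dots,x_r$. When $r$ divides $d-1$, this gives $\tau=N^{(d-1)/r^2}$.

**Intermediate redundancy**  The best profile can change with $m$. For $d=5$, $r=2$ and $m=N^\mu$, the profiles $(3,1,1)$ and $(2,2,1)$ compete, and
$$\log_N\tau=\max\big\{\min\{\tfrac34,\tfrac{3\mu}5\},\ \min\{1,\tfrac\mu2\}\big\}.$$
This exponent rises, stays flat for $5/4\le\mu\le3/2$, and then rises again until $\mu=2$.

### 3.2 Large boundaries

We now let $d$ grow, fix the number of tests, and count rounds.

**Theorem 3.2.** *Fix $\epsilon>0$. Let $N$ be sufficiently large, $d\le N^{1-\epsilon}$, and $(d\ln N)^6\le t\le m$. Put*
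$$u=\log_tm,\qquad D=\min\big\{d,\sqrt{d\log_tN}\big\},\qquad J=\ln(2+D^2/u).$$
*Then*
$$r^*(t)=\begin{cases}\Theta\!\left(\sqrt{uJ}+\dfrac J{\ln(2+J/u)}\right)&\text{if }u\le D^2,\\[3mm] \Theta(1+D)&\text{if }u> D^2.\end{cases}$$
*The constants depend only on $\epsilon$. The upper bounds hold for all $d\le N$, with absolute constants.*

**Corollary 3.3.** *Let $N$ be sufficiently large.*

*(a) For all $d$, all $m$ and all $t\ge(d\ln N)^6$, we have $r^*(t)=O(\log(2d)+\sqrt{\log m})$.*

*(b) Let $d=N$ and $t=N^c$, for a fixed integer $c\ge7$, and fix $0<\epsilon<1$. If $\ln^2N\le\ln m\le N^{1-\epsilon}$, then $r^*(t)=\Theta(\sqrt{\log m})$.*

**Scope**  These results count evaluations of exact scores. They do not address the number of samples needed to estimate a score. We leave open the polylogarithmic factors in Theorem 3.1, and tight bounds for growing $d$ when $m<t$ or $t<(d\ln N)^6$.

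## Supplementary Material

We will use the following inequality twice. For any $r$-profile with $|x|\le d$ and any $c>0$, the bound $z\ge1+\ln z$ gives
$$c\,Q(x)\ \ge\ \sum_{i=1}^r\frac{c\,x_{i+1}}{x_i}\ \ge\ r(1+\ln c)+\ln\frac{x_{r+1}}{x_1}\ \ge\ r(1+\ln c)-\ln d. \tag{4}$$

## A Missing proofs from Section 2

### A.1 Proof of Theorem 2.3

We first count tests. To obtain $\mathcal A$, put each feature into each set independently with probability $d/(d+1)$. One such set contains a given $F$ and omits a given $j\notin F$ with probability at least $1/(e(d+1))$. There are at most $N^{d+1}$ pairs $(F,j)$. By a union bound, a suitable family of $\lfloor e(d+1)^2\ln N\rfloor+1$ sets exists.

Since $\gamma_1=1$ and $\gamma_{l+1}\ge(1+\frac1{2d})\gamma_l$, there are at most $2+3d\ln N$ grid sizes up to $N$. There are $O(e^Ld)$ chains. Multiplying the three counts gives the stated bound.

The next two lemmas concern one round, started from a fixed state $(K,U)$. We reveal a chain in the order $V_n,V_{n-1},\dots$, so that each step deletes a uniformly random feature.

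**Lemma A.1.** *The probability $\pi$ that a chain has a good set of grid size is at least $e^{-L}/2$.*

*Proof.* Let $\kappa$ be the first index, going downwards, at which $S_\kappa$ is good or insufficient. It exists because $S_0$ is good whenever it is sufficient. For $j>\kappa$ we have $\nu_j<j$, and the next deletion preserves sufficiency with probability $1-\nu_j/j$. Hence
$$R_k=\mathbf 1[S_k\text{ is sufficient}]\prod_{j=k+1}^n\frac{j}{j-\nu_j},$$
stopped at $\kappa$, is a martingale, and $\mathbb E R_\kappa=1$.

If $\kappa=n$, then $R_\kappa=1$. Otherwise put $\nu=\nu_{\kappa+1}$. Essential features stay essential, so $\nu_j\le\nu$ for all $j>\kappa$. Since $S_{\kappa+1}$ is not good,
$$R_\kappa\le\prod_{j=\kappa+1}^n\frac j{j-\nu}=\binom n\nu\Big/\binom\kappa\nu<e^L.$$
Also $R_\kappa=0$ unless $S_\kappa$ is good. So $S_\kappa$ is good with probability at least $e^{-L}$.

Condition on the chain down to a good $S_\kappa$. Let $k$ be the largest grid size not exceeding $\kappa$. Then $\kappa-k\le\kappa/(2d)$. A fixed boundary inside $S_\kappa$ has at most $d$ features, so it is still contained in $S_k$ with probability at least $1/2$.

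In that event $S_k$ is sufficient, and we claim that it is good. If $\nu_\kappa=\kappa$, then $\kappa\le d$, so $k=\kappa$. If $\nu_k=k$, there is nothing to prove. In the remaining case, the ratio in (1) equals
$$\prod_{l=0}^{\nu_k-1}\frac{n-l}{k-1-l}. \tag{5}$$
All its factors are at least $1$. Since $k\le\kappa$ and $\nu_k\ge\nu_\kappa$, it is at least the corresponding ratio for $\kappa$, which is at least $e^L$. □

Let $F\subseteq K\cup U$ be a boundary and $y=|F\cap U|$. Define
$$Z_k(F)=\binom ny\Big/\binom ky\quad\text{if }F\subseteq S_k,\qquad Z_k(F)=0\quad\text{otherwise}.$$
Let $Z(F)$ be its value at the selected set, or $0$ if the round aborts.

**Lemma A.2.** *$\mathbb E Z(F)\le2e^L$.*

*Proof.* Suppose $F\subseteq S_k$ and $k\ge1$. If $k>y$, the next deletion spares $F$ with probability $(k-y)/k$, and in that case it multiplies $Z_k(F)$ by $k/(k-y)$. If $k=y$, the next value is $0$. So along one chain, $Z_k(F)$ is a nonnegative supermartingale that starts at $1$.

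Whether $S_k$ is good depends only on $V_k$. By optional stopping, the value at the largest good set of grid size has expectation at most $1$, where we count $0$ if there is no such set. The scheme reaches the $c$-th chain with probability $(1-\pi)^{c-1}$, independently of that chain. Therefore $\mathbb EZ(F)\le\sum_{c\ge1}(1-\pi)^{c-1}=1/\pi\le2e^L$. □

*Proof of Theorem 2.3.* By Lemma A.1, a round aborts with probability at most $1/(6d)$. So the run aborts with probability at most $1/6$.

For each boundary $F$, let $W(F)$ be the product of its values $Z(F)$ over the $r$ rounds. The product is $0$ once $F$ loses a feature or the run aborts. Applying Lemma A.2 round by round gives $\mathbb EW(F)\le(2e^L)^r$. By Markov's inequality, with probability at least $5/6$,
$$\sum_FW(F)\le6m(2e^L)^r. \tag{6}$$
Suppose that the run does not abort, that (6) holds, and that the output is not a boundary. It suffices to derive a profile satisfying (2).

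Let $(K_i,U_i)$ be the state after round $i$, and let $n_i=|U_i|$. Let $x_i$ be the number of features added to $K$ in round $i$. The grid size selected in that round is $k_i=n_i+x_i$. Put $x_{r+1}=1$ and $y_i=x_i+\dots+x_{r+1}$.

Choose a boundary $F\subseteq K_r\cup U_r$. It contains $K_r$, and the containment is strict because $K_r$ is not sufficient. Hence
$$|x|=y_1\le d,\qquad n_{i-1}\ge|F\cap U_{i-1}|\ge y_i\quad(1\le i\le r+1).$$
In particular $n_i\ge1$ for all $i$. So every selected set satisfies the second alternative in (1). This forces $x_i\ge1$, so $x$ is an $r$-profile.

*The bound on $P$.* In round $i$, every factor in (5) is at most $n_{i-1}/n_i$. Thus $L/x_i\le\ln(n_{i-1}/n_i)$. Summing over $i$ gives $LP(x)\le\ln N$.

*The bound on $Q$.* Let $\delta_i=\ln(y_i/y_{i+1})$. These numbers are nonnegative, and their sum is at most $\ln d$. From (1) and $n_i\ge y_{i+1}$,
$$\binom{n_{i-1}}{x_i}\Big/\binom{k_i}{x_i}\ \ge\ e^L\,\frac{n_i}{n_i+x_i}\ \ge\ e^{L-\delta_i}.$$
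For $y\le k\le n$, the ratio $\binom ny/\binom ky=\prod_{l<y}\frac{n-l}{k-l}$ is a product of nondecreasing factors, each at least $1$. Since $|F\cap U_{i-1}|\ge y_i\ge x_i$, round $i$ contributes at least $(y_i/x_i)(L-\delta_i)$ to $\ln W(F)$. Using $Q(x)=\sum_{i\le r}y_{i+1}/x_i$, we get
$$\ln W(F)\ \ge\ \sum_{i=1}^r\Big(1+\frac{y_{i+1}}{x_i}\Big)(L-\delta_i)\ \ge\ rL-\ln d+(L-\ln d)\,Q(x).$$
Comparing with (6), the terms $rL$ cancel, which leaves
$$(L-\ln d)\,Q(x)\le\ln(6dm)+r\ln2.$$
By (4) with $c=1$, we have $r\le Q(x)+\ln d$. Substituting gives the last inequality of (2). □

### A.2 Proof of Theorem 2.4

*Proof.* The instance is a conjunction of $r+1$ independent layers. Each layer is a random monotone DNF of the kind used by Talagrand [8]. Let $\rho_0=1$. For $1\le i\le r+1$, put
$$\rho_i=\rho_{i-1}e^{-\lambda/x_i},\qquad b_i=\big\lceil\Lambda\rho_{i-1}^{-x_i}\big\rceil\le2\Lambda\rho_{i-1}^{-x_i}.$$
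Layer $i$ consists of $b_i$ independent *terms*. Each term is the set obtained from $x_i$ independent uniform draws from $[N]$. Let $g_i(T)=1$ if $T$ contains a term of layer $i$, and $g_i(T)=0$ otherwise. The score is $s=g_1g_2\cdots g_{r+1}$, and $\theta=1$.

Every boundary is a union of one term from each layer, so its size is at most $|x|\le d$. By (3), the number of boundaries is at most
$$\prod_ib_i\le(2\Lambda)^{r+1}e^{\lambda Q(x)}\le m.$$
So $s$ is always $(d,m)$-redundant. For any fixed set $T$,
$$|T|\le\rho_iN\ \Longrightarrow\ \Pr[g_i(T)=1]\le b_i\rho_i^{x_i}\le2\Lambda e^{-\lambda}=\frac1{10dt}, \tag{7}$$
$$|T|\ge\rho_{j-1}N\ \Longrightarrow\ \Pr[g_j(T)=0]\le\big(1-\rho_{j-1}^{x_j}\big)^{b_j}\le e^{-\Lambda}=\frac1{10d^2t}. \tag{8}$$

Fix a scheme and its random bits. Consider a *simulated* run, in which each test $T$ of round $i$ is answered by $g_1(T)\cdots g_i(T)$. In this run, the tests of round $i$ depend only on layers $1,\dots,i-1$. The output depends only on layers $1,\dots,r$.

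Condition on the layers before $i$, and let $T$ be a test of round $i$. Its simulated answer is wrong only if $g_i(T)=1$ and $g_j(T)=0$ for some $j>i$. If $|T|\le\rho_iN$, this has probability at most $1/(10dt)$ by (7). Otherwise (8) applies to each of the fewer than $d$ later layers, which gives the same bound. There are at most $dt$ tests in all. So the simulated and real runs coincide with probability at least $9/10$.

The simulated output is a boundary only if it has at most $d$ features and contains a term of layer $r+1$. It is independent of that layer. By (3), the probability that it is a boundary is at most
$$b_{r+1}(d/N)^{x_{r+1}}\le2\Lambda\big(e^{\lambda P(x)}d/N\big)^{x_{r+1}}\le\tfrac12 .$$
The real run therefore outputs a boundary with probability at most $3/5$. Averaging over the random bits, the same bound holds for some fixed score. □

### A.3 Proof of Proposition 2.5

*Proof.* We use the standard secret sharing construction for general access structures, which goes back to [4]. Take a score from Section A.2. Its boundaries are nonempty.

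Let $\xi$ be a uniform bit. Obtain $Y$ by flipping $\xi$ with probability $1/4$, independently of everything else. For each boundary $F$, independently given $\xi$, draw bits $(\beta_{F,j})_{j\in F}$ uniformly subject to having parity $\xi$. Let $X_j=(\beta_{F,j})_{F\ni j}$.

If $T$ contains a boundary, then $\mathbf X_T$ determines $\xi$. In that case $I(\mathbf X_T;Y)=I(\xi;Y)>0$, and the Bayes accuracy is $3/4$. Otherwise $T$ misses a bit from every boundary, so $\mathbf X_T$ is independent of $Y$. The two scores are then $0$ and $1/2$.

In both cases the score is a fixed increasing function of the binary score of Section A.2. It has the same boundaries and reveals the same information. □

## B Missing proofs from Section 3

### B.1 Proof of Theorem 3.1

*Proof.* No $d$-profile has $|x|\le d$. So Theorem 2.3, with $L=1$ and $d$ rounds, settles the case $r\ge d$.

Let $1\le r<d$. Every $r$-profile with $|x|\le d$ has $P(x)\ge1/d$ and $Q(x)\ge1/d$. In particular, $1\le\tau\le N^d$.

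*Upper bound.* If a profile satisfies (2), then
$$L\le\frac{\ln N}{P(x)}\qquad\text{and}\qquad L\le\frac{\ln m}{Q(x)}+\ln(2d)+d\ln(6d^2).$$
Hence no profile satisfies (2) when $L=\ln\tau+\ln(2d)+d\ln(6d^2)+1$. Apply Theorem 2.3 with this $L$.

*Lower bound.* For $1\le t\le N^d$, the quantities $\ln(20d\Lambda)$ and $d\ln(2\Lambda)$ are both at most $\eta=c\ln\ln N$, where $c$ depends only on $d$. Suppose that $t\le\tau e^{-(d+1)\eta}$. Then $\lambda\le\ln\tau-d\eta$. A profile attaining $\tau$ therefore has
$$\lambda P(x)\le\ln N-\eta,\qquad\lambda Q(x)\le\ln m-\eta.$$
These inequalities imply (3), so Theorem 2.4 applies. □

### B.2 Proof of Theorem 3.2

For real $d\ge1$ and $a,u>0$, let $\ell(d,a,u)$ be the largest number of entries in a profile with $|x|\le d$, $P(x)\le a$ and $Q(x)\le u$. The profile $(1)$ shows that $\ell\ge1$.

**Lemma B.1.** *For $c\ge1$, we have $\ell(cd,ca,cu)\le2\lceil3c\rceil\,\ell(d,a,u)$.*

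*Proof.* Put $q=\lceil3c\rceil$, and take a profile with $k=\ell(cd,ca,cu)$ entries that meets the larger budgets. We may assume $k\ge q$. Choose $q$ disjoint blocks of $\lfloor k/q\rfloor\ge k/(2q)$ consecutive entries. Each block is itself a profile. The sum of $|\cdot|/d+P/a+Q/u$ over the blocks is at most $3c\le q$. So for some block this quantity is at most $1$. □

**Lemma B.2.** *Let $D=\min\{d,\sqrt{da}\}$ and $J=\ln(2+D^2/u)$. Then $\ell(d,a,u)\le1+D$. If $1\le u\le D^2$, then*
$$\ell(d,a,u)=\Theta\Big(\sqrt{uJ}+\frac J{\ln(2+J/u)}\Big).$$

*Proof.* Take an $r$-profile within the budgets. Clearly $r\le d$. The Cauchy–Schwarz inequality gives $r^2\le|x|P(x)\le da$. So $r\le D$. From now on let $1\le u\le D^2$, so that $J>1$.

*Upper bound.* We may assume $r\ge\max\{4,\sqrt u\}$. Among $x_1,\dots,x_r$, at most $r/4$ exceed $4d/r$, and at most $r/4$ are below $r/(4a)$. The others form a subsequence $z_1,\dots,z_k$ with $k\ge r/2\ge2$. The ratio of any two of its entries is at most
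$$\min\{4d/r,\ 16da/r^2\}\le e^H,\qquad\text{where }H=\ln(16D^2/r^2).$$
Since $\sqrt u\le r\le D$, we have $2\le H\le3J$.

For $1\le j\le k/2$, the product $\prod_{i\le k-j}z_{i+j}/z_i$ telescopes and is at least $e^{-jH}$. By the AM–GM inequality,
$$\sum_{i\le k-j}\frac{z_{i+j}}{z_i}\ge\frac k2\,e^{-2jH/k}. \tag{9}$$
Different values of $j$ involve different terms of $Q(x)$.

If $k\ge H$, summing (9) over $j\le k/H$ gives $u\ge k^2/(4e^2H)$. Hence $k=O(\sqrt{uJ})$.

If $k<H$, put $v=H/k>1$. The case $j=1$ of (9) gives $H/u\le2ve^{2v}$, so $2+H/u\le e^{4v}$. Since $z/\ln(2+z)$ is increasing,
$$k=\frac Hv\le\frac{4H}{\ln(2+H/u)}\le\frac{12J}{\ln(2+J/u)}.$$

*Lower bound.* For an integer $1\le k\le J\sqrt u$, put $\delta=J/(4k)$ and $h=\max\{1,k/a\}$. Consider the profile
$$x_i=\big\lceil he^{(k-i)\delta}\big\rceil,\qquad 1\le i\le k.$$
Since $J\le2e^{J/4}$, we have $ke^{J/4}\le2\sqrt u\,e^{J/2}\le4D$. Consequently
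$$|x|\le2khe^{J/4}\le32d,\qquad P(x)\le k/h\le a,\qquad Q(x)\le\frac{2k}{e^\delta-1}.$$

For $k=\lfloor\sqrt{uJ}\rfloor$, this gives $Q(x)\le8k^2/J\le8u$. For $k=\lfloor J/(4\ln(2+J/u))\rfloor$, provided this is positive, we have $e^\delta-1\ge J/u$, and so $Q(x)\le u$. Thus $\ell(32d,32a,32u)$ is at least each of these two values of $k$. Lemma B.1 completes the proof. □

*Proof of Theorem 3.2.* Let $a=\log_tN$. We show that
$$\ell(d,\epsilon a/2,u/12)-1\ \le\ r^*(t)\ \le\ \ell(d,6a,12u). \tag{10}$$
Clearly $r^*(t)\ge1$. So (10) and Lemma B.1 give $r^*(t)=\Theta(\ell(d,a,u))$. Since $u\ge1$, Lemma B.2 then yields the theorem. When $u>D^2\ge1$, the lower bound follows from $\ell(d,a,u)\ge\ell(d,a,D^2)=\Omega(D)$.

For the upper bound in (10), choose $L$ so that $C_0e^Ld^4\ln^2N=t$. For large $N$, the assumption $t\ge(d\ln N)^6$ gives
$$L-\ln(2d)\ge\tfrac16\ln t\qquad\text{and}\qquad6d^2\le t\le m.$$
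So (2) implies $P(x)\le6a$ and $Q(x)\le12u$. Let $r=\ell(d,6a,12u)$, which is at most $d$. An $r$-profile has $r+1$ entries, so none satisfies (2). Theorem 2.3 applies. This argument did not use $d\le N^{1-\epsilon}$.

For the lower bound, note that for large $N$,
$$\Lambda\le2\ln t,\qquad\ln(4\Lambda)\le\lambda\le2\ln t,\qquad\ln(2\Lambda d)\le\tfrac12\ln t.$$
Take a profile $x'$ attaining $\ell(d,\epsilon a/2,u/12)$. We may assume that it has $r+2$ entries with $r\ge1$. Delete its last entry to obtain an $r$-profile $x$. Then
$$\lambda P(x)+\frac{\ln(4\Lambda)}{x_{r+1}}\le\lambda P(x')\le\epsilon\ln N\le\ln\frac Nd.$$
By (4) with $c=2\Lambda$,
$$\lambda Q(x)+(r+1)\ln(2\Lambda)\le(\lambda+2\Lambda)Q(x)+\ln(2\Lambda d)\le\tfrac12u\ln t+\tfrac12\ln t\le\ln m.$$
So (3) holds, and Theorem 2.4 gives $r^*(t)\ge r+1$. □

### B.3 Proof of Corollary 3.3

*Proof.* (a) First let $m\ge t$. Then $J\le\ln(2+d^2)\le\ln t$. Hence $uJ\le\ln m$, and $J/\ln(2+J/u)=O(\log(2d))$. If $u>D^2$, then $D\le\sqrt u\le\sqrt{\ln m}$. In both cases the upper bound of Theorem 3.2 gives the claim. If $m<t$, increase $m$ to $t$. Then $u=1$, and the upper bound is $O(\log(2d))$.

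(b) The upper bound follows from (a), because $\ln N\le\sqrt{\ln m}$. For the lower bound, restrict to boundaries of size at most $d'=\lfloor N^{1-\epsilon/2}\rfloor$ and apply Theorem 3.2. Here $D^2=d'/c$ and $1\le u=\ln m/(c\ln N)\le N^{1-\epsilon}$. So $u\le D^2$ and $J=\Omega(\ln N)$. Therefore $r^*(t)=\Omega(\sqrt{uJ})=\Omega(\sqrt{\ln m})$. □
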